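# Optimal Approximation Algorithms for Low-Rank and Sparse Problems with a Given Condition Number

Claude

*Autonomous unpublished manuscript*

We determine how well low-rank and sparse convex problems with condition number $\kappa$ can be approximated in polynomial time. By rounding a semidefinite relaxation, we exceed the target rank by a factor $c$ and the optimal error by a factor $\alpha$ whenever
$$\operatorname{arcosh}\sqrt c+\operatorname{arcosh}\sqrt\alpha\ \ge\ \operatorname{arcosh}\sqrt\kappa .$$
We then prove that every other pair $(c,\alpha)$ is NP-hard to achieve. For rank-penalized problems, the optimal ratio is $(1+\sqrt\kappa)/2$. Both ends of the curve remain optimal for least squares. In particular, matching the optimal error costs a factor of exactly $\kappa$ in rank or sparsity. This proves a conjecture of Axiotis and Sviridenko, with the sharp constant, assuming only $\mathrm P\ne\mathrm{NP}$. Finally, for sparsity-penalized least squares, we show that Gaussian sampling from the Shor relaxation does strictly better than $(1+\sqrt\kappa)/2$ and is optimal among polynomial-time algorithms.

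*Key words:* Low-rank; sparse regression; semidefinite relaxation; condition number; hardness of approximation

## 1. Introduction

Matrix completion and reduced-rank regression are instances of
$$\min_{X\in\mathbb R^{n\times m}}\ \lambda\operatorname{rank}(X)+f(X)\quad\text{s.t.}\quad \operatorname{rank}(X)\le k, \tag{1}$$
where $\lambda\ge0$ and $f\ge0$ is convex and differentiable. In the *sparse* counterpart of (1), $X$ is a vector and its number of nonzero entries replaces the rank. We call (1) *constrained* if $\lambda=0$, in which case $\mathrm{OPT}_k$ denotes its value. We call it *penalized* if $k=n$.

Cory-Wright and Pauphilet (2025) propose to treat (1) as Goemans and Williamson (1995) treat Max-Cut. For quadratic $f$, they derive a semidefinite relaxation and a sampling scheme, but their guarantee covers only orthogonality constraints. Two questions remain. How much is lost in rounding their relaxation? Can any efficient algorithm lose less?

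Without assumptions on $f$, even weak guarantees are out of reach (Foster et al. 2015, Chen et al. 2019). We use the standard parameter of this literature. For $\kappa>1$, we say that $f$ is *$\kappa$-conditioned* if, after scaling, all $X,X'$ satisfy
$$\|X'-X\|^2\ \le\ f(X')-f(X)-\langle\nabla f(X),X'-X\rangle\ \le\ \kappa\|X'-X\|^2. \tag{2}$$
The *least-squares* case is $f(X)=\langle X-B,H(X-B)\rangle+f_0$, with $I\preceq H\preceq\kappa I$ and $f_0\ge0$.

For $c,\alpha\ge1$, a *$(c,\alpha)$-approximation* of the constrained problem is a matrix of rank at most $\lceil ck\rceil$ and value at most $\alpha\,\mathrm{OPT}_k$. Our main result is that, unless $\mathrm P=\mathrm{NP}$, one can be found in polynomial time for all $\kappa$-conditioned objectives if and only if
$$\operatorname{arcosh}\sqrt c+\operatorname{arcosh}\sqrt\alpha\ \ge\ \operatorname{arcosh}\sqrt\kappa. \tag{3}$$

### 1.1. Related Work

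*Approximation Algorithms:* Truncating the unconstrained minimizer gives $(c,\alpha)=(1,\kappa)$. Most of the literature studies the opposite end, $\alpha=1$, up to an additive error $\delta$. Greedy methods need $c=O(\kappa\log(1/\delta))$ (Shalev-Shwartz et al. 2010), and hard thresholding needs $c=O(\kappa^2)$ (Jain et al. 2014). Axiotis and Sviridenko (2021) obtain $c=O(\kappa)$ by adaptive regularization. The best constant we know of is due to Liu and Barber (2020), who achieve every $c>2\kappa-1$ for vectors and matrices. These results need (2) only on sparse or low-rank points, in which case $\kappa$ is called a *restricted* condition number.

*Convex Relaxations:* Pilanci et al. (2015) and Xie and Deng (2020) analyze randomized rounding of the perspective relaxation for sparse ridge regression. Dong et al. (2015) propose Goemans-Williamson rounding of the stronger Shor relaxation, without an approximation ratio. The matrix versions of these relaxations are due to Bertsimas et al. (2023) and Cory-Wright and Pauphilet (2025, 2026). To our knowledge, their worst-case ratios were not known.

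*Hardness:* Axiotis and Sviridenko (2021, Conjecture 27) conjecture that no polynomial-time algorithm improves on the linear dependence of $c$ on $\kappa$. The closest result to ours is by Lin et al. (2026). They rule out $c=O(\kappa^{1-\gamma})$, for every $\gamma>0$, for sparse least squares under a variant of the Small-Set Expansion Hypothesis. We rule out every $c<\kappa$ under $\mathrm P\ne\mathrm{NP}$. Restricted condition numbers are at most the global one, so our lower bounds apply to them too.

### 1.2. Contributions and Structure

Section 2 gives a rounding procedure that achieves (3) (Theorem 1). It also shows that $c=(1+\varepsilon)\kappa$ suffices for $\alpha=1$ under a restricted condition number (Theorem 2). Section 3 proves the lower bounds (Theorems 3 and 4). The table summarizes the results, all of which hold for both rank and sparsity.

| Goal | Achieved | NP-hard, convex $f$ | NP-hard, least squares |
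|---|---|---|---|
| $\alpha=1$ | $c=\kappa$ | $c<\kappa$ | $c<\kappa$ |
| $c=1$ | $\alpha=\kappa$ | $\alpha<\kappa$ | $\alpha<\kappa$ |
| Any $(c,\alpha)$ | (3) holds | (3) fails | (3) fails for $(2c,\alpha)$ |
| Penalized ratio | $\frac{1+\sqrt\kappa}2$ | below $\frac{1+\sqrt\kappa}2$ | below $\sqrt{\kappa/8}$ |

Section 4 closes the gap in the last row for sparse least squares (Theorem 5).

### 1.3. Notations

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $g$ is a standard normal variable. For $y\in[0,1]$ and $c\in[1,\kappa]$, let
$$q(y)=\frac{1-y}{1+(\kappa-1)y},\qquad \alpha_\kappa(c)=\Big(\sqrt{c\kappa}-\sqrt{(c-1)(\kappa-1)}\Big)^2,\qquad \rho_\kappa=\frac{1+\sqrt\kappa}2 .$$
By the subtraction formula for $\cosh$, equality holds in (3) at $\alpha=\alpha_\kappa(c)$. In particular, $\alpha_\kappa(1)=\kappa$, $\alpha_\kappa(\kappa)=1$ and $\alpha_\kappa(\rho_\kappa)=\rho_\kappa$.

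We assume that $f$ and $\nabla f$ can be evaluated efficiently. As usual, we suppress the arbitrarily small additive errors made in solving convex programs and computing singular value decompositions (SVDs).

## 2. A Relax-Then-Round Approach for Rank Constraints

### 2.1. Two Relaxations

The matrix perspective relaxation of (1) (Bertsimas et al. 2023) is
$$\min_{X,Y,\Theta}\ \lambda\operatorname{tr}Y+R(X,\Theta)\quad\text{s.t.}\quad \begin{pmatrix}\Theta&X^\top\\X&Y\end{pmatrix}\succeq0,\quad Y\preceq I,\quad \operatorname{tr}Y\le k, \tag{4}$$
where $R(X,\Theta)=f(X)-\|X\|^2+\operatorname{tr}\Theta$. It is convex by (2). It is a relaxation because we may take $\Theta=X^\top X$ and let $Y$ project onto the range of $X$.

For least squares, the Shor relaxation of Cory-Wright and Pauphilet (2025, Problem (13)) introduces a covariance matrix $\Sigma\succeq0$ for the entries of $X$. Let $\Sigma^{(i,i)}$ be its diagonal block for row $i$. The constraints are those of (4) with $\Theta=X^\top X+\sum_i\Sigma^{(i,i)}$, and the objective is
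$$\lambda\operatorname{tr}Y+f(X)+\langle H,\Sigma\rangle .$$
Since $\langle H,\Sigma\rangle\ge\operatorname{tr}\Sigma=\operatorname{tr}\Theta-\|X\|^2$, any guarantee relative to the objective of (4) also holds relative to this one.

### 2.2. A Rounding Procedure

> **Algorithm 1** (parameter $c\in[1,\kappa]$)
> 1. Compute a solution $(X,Y,\Theta)$ of either relaxation.
> 2. Set $V=X-\nabla f(X)/(2\kappa)$.
> 3. Return a minimizer $\hat X$ of $\lambda\operatorname{rank}(Z)+\kappa\|Z-V\|^2$ over $\operatorname{rank}(Z)\le\lceil ck\rceil$, obtained by truncating the SVD of $V$.

### 2.3. Performance Analysis

**Theorem 1.** *Let $f\ge0$ be $\kappa$-conditioned. From any feasible point of (4), Algorithm 1 returns a matrix of rank at most $\lceil ck\rceil$ with*
$$\lambda\operatorname{rank}(\hat X)+f(\hat X)\ \le\ c\,\lambda\operatorname{tr}Y+\alpha_\kappa(c)\,R(X,\Theta).$$
*Hence it gives a $(c,\alpha_\kappa(c))$-approximation of the constrained problem. With $c=\rho_\kappa$, it gives a $\rho_\kappa$-approximation of the penalized problem.*

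*Intuition for the Proof of Theorem 1:* Along an eigenvector of $Y$ with eigenvalue $y$, the relaxation pays at least a fraction $q(y)$ of the cost of discarding that direction of $V$. Keeping the direction with probability $cy$ pays a fraction $1-cy$. The following lemma compares the two.

**Lemma 1.** *For $c\in[1,\kappa]$, we have $\sup_{0<y<1}(1-cy)/q(y)=\alpha_\kappa(c)$.*

*Proof of Lemma 1.* With $w=1-y$, the ratio equals
$$c\kappa+(c-1)(\kappa-1)-c(\kappa-1)w-(c-1)\kappa/w.$$
By the AM–GM inequality, this is at most $\alpha_\kappa(c)$. The bound is approached as $w^2\to(c-1)\kappa/(c(\kappa-1))$, a number in $[0,1]$. □

*Proof of Theorem 1.* Put $r=f(X)-\kappa\|V-X\|^2$. Completing the square in the upper bound of (2) gives
$$f(Z)\le r+\kappa\|Z-V\|^2\quad\text{for all }Z. \tag{5}$$
In particular, $r\ge f(V)\ge0$.

Work in an orthonormal eigenbasis of $Y$, with eigenvalues $y_i$, and let $x_i,v_i$ be the rows of $X,V$. By the Schur complement lemma, $x_i=0$ if $y_i=0$, and $\operatorname{tr}\Theta\ge\sum_{y_i>0}\|x_i\|^2/y_i$. For $y>0$,
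$$\min_x\Big\{\kappa\|v-x\|^2+\frac{1-y}{y}\|x\|^2\Big\}=\kappa\,q(y)\|v\|^2 .$$
Since also $q(0)=1$, we obtain
$$R(X,\Theta)\ge r+\kappa\sum_iq(y_i)\|v_i\|^2. \tag{6}$$

Let $\pi_i=\min\{1,cy_i\}$. The vector $\pi$ lies in the polytope $\{\pi\in[0,1]^n:\sum_i\pi_i\le\lceil ck\rceil\}$, whose vertices are integral. So there is a random set of at most $\lceil ck\rceil$ rows that contains row $i$ with probability $\pi_i$. Keeping these rows of $V$ and zeroing the others gives a candidate for Step 3. Therefore,
$$\lambda\operatorname{rank}(\hat X)+\kappa\|\hat X-V\|^2\le c\lambda\operatorname{tr}Y+\kappa\sum_i(1-\pi_i)\|v_i\|^2 .$$
Lemma 1 gives $1-\pi_i\le\alpha_\kappa(c)q(y_i)$. By (5) and (6), the objective at $\hat X$ is at most $c\lambda\operatorname{tr}Y+r+\alpha_\kappa(c)(R-r)$. We conclude because $r\ge0$ and $\alpha_\kappa(c)\ge1$. □

The same proof covers the sparse problem, with $Y$ diagonal and coordinates in place of rows.

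**Remark 1.** Matrix completion with objective $\frac1{2\gamma}\|X\|^2+\frac12\sum_{(i,j)\in\Omega}(X_{ij}-A_{ij})^2$ has $\kappa=1+\gamma$. Left and right multiplication by invertible matrices preserves rank, so one may first use it to reduce $\kappa$.

The bounds of Theorem 1 are the exact worst-case gaps of the Shor relaxation.

**Proposition 1.** *Neither $\alpha_\kappa(c)$ nor $\rho_\kappa$ can be lowered in a guarantee relative to the Shor relaxation of (1).*

*Proof of Proposition 1.* Let $m=n$ and $B=I$. Let $H$ weight the first row by $1$ and all other rows by $\kappa$. A matrix of rank $\ell$ then has value at least $\kappa(n-1-\ell)$.

For rational $y\in(0,1)$, take $Y=yI$ and $X=tI$. Let the only nonzero block of $\Sigma$ be $\Sigma^{(1,1)}=t^2\frac{1-y}{y}I$. This point is feasible for $k=yn$, and the best $t$ gives $f(X)+\langle H,\Sigma\rangle\le\kappa nq(y)$. For the constrained problem, let $n\to\infty$ and apply Lemma 1. For the penalized problem, take $\lambda=\kappa$ and use
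$$\min_{y\in[0,1]}\,\{y+q(y)\}=1/\rho_\kappa,\quad\text{attained at }y=1/(1+\sqrt\kappa).\qquad\square \tag{7}$$

### 2.4. Restricted Condition Numbers

If (2) holds only at low rank, then (4) need not be convex. We can still find a point that is good enough to round. We use low-rank Frank-Wolfe steps (cf. Allen-Zhu et al. 2017) and Maurey's subsampling argument (Pisier 1981).

**Theorem 2.** *Let $\varepsilon\in(0,1/4]$, $\delta>0$ and $N=\lceil\kappa/\varepsilon\rceil$. Suppose that (2) holds for matrices of rank at most $2Nk$. Then we can find $\hat X$ with*
$$\operatorname{rank}(\hat X)\le\lceil(1+4\varepsilon)\kappa k\rceil,\qquad f(\hat X)\le\mathrm{OPT}_k+\delta,$$
*in time polynomial in $n$, $m$, $N$ and $\log(2+f(0)/\delta)$. The same holds for sparsity.*

For large $\kappa$, this nearly halves the factor of Liu and Barber (2020). In exchange, it requires (2) at a rank larger by a factor $O(1/\varepsilon)$.

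*Proof of Theorem 2.* We maintain a probability distribution on at most $2N$ matrices $A$ of rank at most $k$, starting from the point mass at $0$. Let $X$ be its mean, $s^2=\mathbb E\|A-X\|^2$ its variance, and $\Psi=f(X)+(1-\varepsilon)s^2$. Each round has three phases.

*Descent.* Let $A$ minimize $\ell(A)=f(X)+\langle\nabla f(X),A-X\rangle+\|A-X\|^2$ over rank at most $k$. This takes one SVD, and $\ell(A)\le\mathrm{OPT}_k$ by (2). Mix $A$ into the distribution with weight $\gamma=1/N$. The new variance is $(1-\gamma)s^2+\gamma(1-\gamma)\|A-X\|^2$. Since $\kappa\gamma\le\varepsilon$, the upper bound in (2) gives
$$\Psi_{\rm new}\le(1-\gamma)\Psi+\gamma\,\ell(A).$$
We take $N$ such steps, which divides a positive gap $\Psi-\mathrm{OPT}_k$ by at least $e$.

*Rounding.* Let $P_A$ project onto the range of $A$. Averaging $(A,P_A,A^\top A)$ gives a feasible point of (4) with $\operatorname{tr}\Theta-\|X\|^2=s^2$. Apply Steps 2 and 3 of Algorithm 1 to $f/(1-2\varepsilon)$, with both $\kappa$ and $c$ replaced by $\kappa/(1-2\varepsilon)\le(1+4\varepsilon)\kappa$. When $\alpha=1$, the proof of Theorem 1 uses only the upper bound in (2) at the pair $(X,\hat X)$. Hence $f(\hat X)\le\Psi-\varepsilon s^2$.

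*Subsampling.* Replace the distribution by the empirical distribution of $N$ independent draws $A_1,\dots,A_N$, with mean $\bar A$. The new value of $\Psi$ is at most
$$f(X)+\langle\nabla f(X),\bar A-X\rangle+\kappa\|\bar A-X\|^2+\frac{1-\varepsilon}N\sum_j\|A_j-X\|^2 .$$
This quadratic has expectation $\Psi+\kappa s^2/N\le\Psi+\varepsilon s^2$. The method of conditional expectations finds draws that meet this bound.

If a round fails to produce $f(\hat X)\le\mathrm{OPT}_k+\delta$, then $\Psi-\mathrm{OPT}_k>\varepsilon s^2+\delta$. Subsampling then at most doubles the gap. So the gap shrinks by a factor $2/e$ per round until some round succeeds. We return the best $\hat X$ found. □

## 3. Matching Hardness Results

Throughout this section, $\kappa>1$ is a fixed rational number.

**Theorem 3.** *For $\kappa$-conditioned piecewise quadratic objectives, and for both rank and sparsity, it is NP-hard to find a $(c,\alpha)$-approximation if (3) fails. It is also NP-hard to approximate the penalized problem within any ratio below $\rho_\kappa$.*

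**Theorem 4.** *Consider least squares in which $H$ has only the eigenvalues $1$ and $\kappa$. For both rank and sparsity, the following are NP-hard to find:*

*(a) a $(c,\alpha)$-approximation, for every $c<\kappa$ and some $\alpha>1$ depending on $c$ and $\kappa$;*

*(b) a $(1,\alpha)$-approximation, for every $\alpha<\kappa$;*

*(c) a $(c,\alpha)$-approximation if (3) fails for $(2c,\alpha)$, or an approximation of the penalized problem within any ratio below $\sqrt{\kappa/8}$.*

*Intuition for the Proofs:* We approximate the identity matrix under an objective that is steep in most directions and shallow along a set encoding a Label Cover instance. A satisfying labeling gives a shallow direction that concentrates the diagonal on few entries. If no good labeling exists, the shallow directions look like Gaussian noise.

In Theorem 3, an $\ell_1$ constraint suppresses this noise. A quadratic objective cannot impose such a constraint, and noise of the right size does lower the cost. For Theorem 4, we spread the variance over many scales, so that only a small share of it can have the right size.

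### 3.1. Smooth Label Cover

An instance consists of a regular graph $(\mathcal V,\mathcal E)$, a label set $[L]$, and maps $\pi_{ev}:[L]\to[L']$ for each edge $e$ and each endpoint $v$. A labeling $\ell:\mathcal V\to[L]$ satisfies $e=\{v,w\}$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$. We use the following result of Guruswami et al. (2016), as stated by Briët et al. (2015, Theorem 2.1).

> For all $\zeta,\gamma>0$, there are constants $L,L'$ and $D$, with $D$ depending on $\zeta$ only, for which it is NP-hard to distinguish satisfiable instances (YES) from those in which every labeling satisfies less than a $\zeta$-fraction of the edges (NO). The instances have three further properties.
>
> (i) Every fiber of every $\pi_{ev}$ has at most $D$ elements.
>
> (ii) For every $v$ and $i\ne i'$, at most a $\gamma$-fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
>
> (iii) Any $\delta$-fraction of the vertices spans at least a $\delta^2/2$-fraction of the edges.

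Let $\mathcal H$ be the linear space of families $a=(a_v)_{v\in\mathcal V}$, with $a_v\in\mathbb R^L$, such that
$$\sum_{i\in\pi_{ev}^{-1}(h)}a_v(i)=\sum_{i\in\pi_{ew}^{-1}(h)}a_w(i)\qquad\text{for all }e=\{v,w\}\text{ and }h\in[L']. \tag{8}$$
Call $v$ *$\delta$-decodable* if $\|a_v\|\le1/\delta$ and $\|a_v\|_\infty\ge\delta$. The space $\mathcal H$ and the next argument come from the same two papers.

**Lemma 2.** *For every $\delta\in(0,1)$, there are $\zeta,\gamma$ such that, in a NO instance, every $a\in\mathcal H$ has fewer than $\delta|\mathcal V|$ vertices that are $\delta$-decodable.*

*Proof of Lemma 2.* Set $\zeta=\delta^{10}/64$, then $M=16D^2/\delta^4$ and $\gamma=\delta^2/(4M^2)$. Suppose the conclusion fails. Call label $i$ *visible* at $v$ if $|a_v(i)|\ge\delta/(4D)$. A decodable vertex has at most $M$ visible labels. By (ii), (iii) and regularity, at least a fraction $\delta^2/2-\gamma M^2=\delta^2/4$ of the edges join decodable vertices and have both maps injective on visible labels.

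On such an edge $\{v,w\}$, take $i$ with $|a_v(i)|\ge\delta$ and put $h=\pi_{ev}(i)$. Invisible labels contribute at most $\delta/4$ to either side of (8), and each side contains at most one visible label. Hence some $i'\in\pi_{ew}^{-1}(h)$ has $|a_w(i')|\ge\delta/2$.

Label each decodable vertex uniformly at random among its at most $4/\delta^4$ coordinates of magnitude at least $\delta/2$. In expectation, this satisfies at least a fraction $(\delta^2/4)(\delta^4/4)^2=\zeta$ of the edges, a contradiction. □

### 3.2. The Reduction

A *gadget* is a finite list of pairs $(b_j,\xi_j)$. Each $b_j$ is rational, and each $\xi_j$ is a rational, mean-zero function on a common finite set $\Omega$ with the uniform measure. We write $\sigma_j^2=\mathbb E\xi_j^2$ and require that some $\sigma_j>0$. The average over the list is denoted $\mathbb E_j$. For $\tau>0$, put
$$\varphi_\tau(b,s)=\min\{(b+s)^2,\tau\}+\frac{s^2}{\kappa-1},\qquad \Gamma_\tau=\inf_{t\ge0}\ \mathbb E_j\mathbb E\,\varphi_\tau(b_j,t\sigma_jg)\ \le\tau .$$

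Index rows and columns by the $n$ triples $(v,j,\omega)$, where $v\in\mathcal V$, $j$ is a position in the list, and $\omega\in\Omega^L$. For a fixed gadget and fixed $L$, we have $n=O(|\mathcal V|)$. Let $B$ and $S_a$ be the diagonal matrices with entries $b_j$ and $\sum_ia_v(i)\xi_j(\omega_i)$, respectively. Let $\mathcal K$ be either $\mathcal H$ or the polytope $\mathcal H_1=\{a\in\mathcal H:\|a_v\|_1\le1\ \forall v\}$. Define
$$f(X)=\kappa\min_{a\in\mathcal K}\Big\{\|X-B-S_a\|^2+\frac{\|S_a\|^2}{\kappa-1}\Big\}. \tag{9}$$
Expanding the squares shows that
$$f(X)=\|X-B\|^2+(\kappa-1)\operatorname{dist}^2(X-B,\mathcal C),\qquad \mathcal C=\Big\{\tfrac{\kappa}{\kappa-1}S_a:a\in\mathcal K\Big\}.$$
The squared distance to a closed convex set is convex with a $2$-Lipschitz gradient. So $f$ is $\kappa$-conditioned, with minimum $f(B)=0$. If $\mathcal K=\mathcal H_1$, then $f$ and $\nabla f$ are computable by convex quadratic programming. If $\mathcal K=\mathcal H$, then $f$ is a rational least-squares objective, with $H=I$ on $\mathcal C$ and $H=\kappa I$ on $\mathcal C^\perp$.

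*YES instances.* Let $a_v$ be the standard basis vector of the label of $v$ in a satisfying labeling. Then $a\in\mathcal H_1$, and a uniformly random diagonal entry of $(B,S_a)$ has the law of $(b_j,\xi_j)$.

We mainly use the *standard pair* of rational density $y\in(0,1)$. It has $b=1$ and
$$\xi=(\kappa-1)(\chi-y)/u,\qquad u=1+(\kappa-1)y,$$
where $\chi$ is the indicator of a set of measure $y$. Where $\chi=0$, we have $1+\xi=1/u$. Suppose the gadget consists of standard pairs of densities $y_j$, and obtain $X$ from $B+S_a$ by zeroing the entries where $\chi=0$. Since
$$\frac{1-y}{u^2}+\frac{(\kappa-1)y(1-y)}{u^2}=q(y),$$
this diagonal matrix satisfies
$$\operatorname{rank}(X)=k:=n\,\mathbb E_jy_j,\qquad f(X)\le\kappa n\,\mathbb E_jq(y_j). \tag{10}$$

*NO instances.* Here we bound the objective for all matrices, diagonal or not.

**Lemma 3.** *Fix a gadget and $\tau,\eta>0$. There are $\zeta,\gamma$ such that, in a NO instance, every $X\in\mathbb R^{n\times n}$ satisfies*
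$$\frac{f(X)}{\kappa n}+\tau\,\frac{\operatorname{rank}(X)}n\ \ge\ \begin{cases}\mathbb E_j\min\{b_j^2,\tau\}-\eta&\text{if }\mathcal K=\mathcal H_1,\\ \Gamma_\tau-\eta&\text{if }\mathcal K=\mathcal H.\end{cases}$$

*Proof of Lemma 3.* For a diagonal matrix $Z$, the Eckart-Young theorem gives
$$\|X-Z\|^2+\tau\operatorname{rank}(X)\ge\sum_i\min\{Z_{ii}^2,\tau\}.$$
Let $a$ attain the minimum in (9). The left-hand side in the lemma is then at least the average over $v$ of
$$\Phi_v=\mathbb E_j\mathbb E_\omega\,\varphi_\tau\Big(b_j,\sum_ia_v(i)\xi_j(\omega_i)\Big)\ \ge0 .$$
Apply Lemma 2 with a small $\delta$. Both target values are at most $\tau$, so ignoring the decodable vertices loses at most $\delta\tau$. Fix a vertex $v$ that is not decodable, and note that $s\mapsto\min\{(b+s)^2,\tau\}$ is $2\sqrt\tau$-Lipschitz.

If $\mathcal K=\mathcal H_1$, then $\|a_v\|^2\le\|a_v\|_\infty<\delta$. Hence $\Phi_v\ge\mathbb E_j\min\{b_j^2,\tau\}-2\sqrt{\tau\delta}\max_j\sigma_j$.

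If $\mathcal K=\mathcal H$ and $\|a_v\|>1/\delta$, then $\Phi_v\ge\mathbb E_j\sigma_j^2/(\delta^2(\kappa-1))$, which exceeds $\tau$ for small $\delta$.

In the remaining case, $\|a_v\|_\infty<\delta$. For independent centered variables $Z_i$ of total variance $\sigma^2>0$, the $1$-Wasserstein distance between $\sum_iZ_i$ and $\sigma g$ is at most $\sigma^{-2}\sum_i\mathbb E|Z_i|^3$ (Goldstein 2010). In our setting, this is at most $\delta\|\xi_j\|_\infty$. The quadratic term of $\varphi_\tau$ depends only on the variance. Taking $t=\|a_v\|$ therefore gives $\Phi_v\ge\Gamma_\tau-2\sqrt\tau\,\delta\max_j\|\xi_j\|_\infty$.

All errors vanish as $\delta\to0$. □

The YES solutions are diagonal, so restricting $f$ to diagonal matrices proves each sparse statement together with its low-rank version. By repeating the list, we may assume $n\ge1/\eta$. Then $\lceil ck\rceil/n\le ck/n+\eta$.

### 3.3. Proof of Theorem 3

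Use $\mathcal K=\mathcal H_1$, $\tau=1$ and one standard pair. If (3) fails, Lemma 1 provides a rational $y$ with $1-cy>\alpha q(y)$. In a YES instance, $\mathrm{OPT}_k\le\kappa nq(y)$ by (10). In a NO instance, Lemma 3 shows that every matrix of rank at most $\lceil ck\rceil$ has value at least $\kappa n(1-cy-2\eta)$. For small $\eta$, a $(c,\alpha)$-approximation distinguishes the two cases.

For the penalized problem, take $\lambda=\kappa$. The optimal value is at most $\kappa n(y+q(y))$ in a YES instance and at least $\kappa n(1-\eta)$ in a NO instance. We conclude by (7). □

### 3.4. Proof of Theorem 4

The next lemma constructs gadgets on which Gaussian noise is useless at every amplitude.

**Lemma 4.** *Let $\tau\ne1$ be positive, $d=|\sqrt\tau-1|$, and $J\ge16(\kappa-1)/d^2$ an integer. Put $z_j=4^{-j}z_0$ for $j\in[J]$, and take either $y_j=z_j$ for all $j$ or $y_j=1-z_j$ for all $j$. Form the gadget with $4^j$ copies of the standard pair of density $y_j$. For every sufficiently small rational $z_0>0$, we have $\Gamma_\tau=\min\{1,\tau\}$.*

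*Proof of Lemma 4.* Let $p_j$ be the share of the list with density $y_j$, so that $p_jz_j$ does not depend on $j$. Let $\sigma_j^2$ be the corresponding variance and $\bar\sigma^2=\sum_jp_j\sigma_j^2$.

As $z_j\to0$, the ratio $\sigma_j^2/z_j$ tends to $(\kappa-1)^2$ in the first case and to $(\kappa-1)^2/\kappa^2$ in the second. For small $z_0$, these $J$ ratios are thus within a factor of two of each other. It follows that
$$\sigma_j^2\ge2\sigma_{j+1}^2,\qquad p_j\sigma_j^2\le2\bar\sigma^2/J. \tag{11}$$

Let $\psi(s)=\min\{(1+s)^2,\tau\}$. On $[-d,d]$, this function is either a convex quadratic or a constant. So $\frac12(\psi(s)+\psi(-s))-\psi(0)$ is nonnegative there, and it is at least $-1$ everywhere. Fix $t>0$ and put $r_j=t^2\sigma_j^2/d^2$. By symmetry and the fourth-moment bound,
$$\mathbb E\psi(t\sigma_jg)-\psi(0)\ \ge\ -\mathbb P(|t\sigma_jg|>d)\ \ge\ -r_j\min\{1/r_j,\,3r_j\}.$$
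The $r_j$ decrease by a factor of at least two at each step, so $\sum_j\min\{1/r_j,3r_j\}\le8$. Using (11),
$$\sum_jp_j\,\mathbb E\varphi_\tau(1,t\sigma_jg)-\psi(0)\ \ge\ t^2\bar\sigma^2\Big(\frac1{\kappa-1}-\frac{16}{Jd^2}\Big)\ \ge\ 0 .$$
Hence $t=0$ attains the infimum defining $\Gamma_\tau$. □

We now prove Theorem 4, using $\mathcal K=\mathcal H$. In each part, $\eta$ is chosen last.

*Part (a).* Choose $\tau>1$ with $c\tau<\kappa$. Apply Lemma 4 with $y_j=z_j$ and with $z_0$ so small that $\kappa/(1+\kappa z_0)>c\tau$. Write $\bar y=k/n$. Since $1-q(y)=\kappa y/(1+(\kappa-1)y)$, a YES instance has
$$\frac{\mathrm{OPT}_k}{\kappa n}\le1-\frac{\kappa\bar y}{1+\kappa z_0}.$$
In a NO instance, every $X$ of rank at most $\lceil ck\rceil$ has
$$\frac{f(X)}{\kappa n}\ge1-c\tau\bar y-(1+\tau)\eta .$$
For small $\eta$, the second constant strictly exceeds the first.

*Part (b).* Choose $\tau<1$ with $\kappa\tau>\alpha$. Apply Lemma 4 with $y_j=1-z_j$ and $\kappa\tau(1-z_0)>\alpha$. Write $\bar z=1-k/n$. Since $q(1-z)=z/(\kappa-(\kappa-1)z)$, a YES instance has $\mathrm{OPT}_k\le n\bar z/(1-z_0)$. A NO instance has $\mathrm{OPT}_k\ge\kappa n(\tau\bar z-\eta)$. For small $\eta$, the ratio of these bounds exceeds $\alpha$.

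*Part (c).* Take one standard pair and $\tau=2$. For every $s$,
$$\min\{(1+s)^2,2\}+\min\{(1-s)^2,2\}\ge2,$$
so $\Gamma_2=1$. In a NO instance, rank at most $\lceil ck\rceil$ thus forces a value of at least $\kappa n(1-2cy-3\eta)$. We conclude as in Section 3.3, with $2c$ in place of $c$.

For the penalized problem, take $\lambda=2\kappa$. The gap between the two cases is at least $(1-\eta)/(2y+q(y))$. Now use $q(y)\le1/(\kappa y)$ and let $y\to1/\sqrt{2\kappa}$. □

## 4. Goemans-Williamson Sampling for Sparse Least Squares

The Gaussian term in Lemma 3 reflects a real algorithmic opportunity. Consider the penalized sparse problem
$$\min_{x\in\mathbb R^n}\ F(x)=\lambda\|x\|_0+f(x),$$
where $f$ is a least-squares objective and $\lambda>0$. By rescaling $x$ and $F$, we may assume $\lambda=\kappa$.

### 4.1. A Sample-Then-Threshold Procedure

The Shor relaxation (Dong et al. 2015; Cory-Wright and Pauphilet 2025, Problem (10)) is
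$$\min_{\bar x,\ \Sigma\succeq0,\ z\in[0,1]^n}\ \kappa\sum_iz_i+f(\bar x)+\langle H,\Sigma\rangle\quad\text{s.t.}\quad\bar x_i^2\le z_i(\bar x_i^2+\Sigma_{ii})\quad\forall i. \tag{12}$$
Those works sample the indicator variables $z$. We sample the continuous variables and tune the amplitude of the noise. Write $v(x)=x-\nabla f(x)/(2\kappa)$.

> **Algorithm 2**
> 1. Solve (12), and choose $t\ge0$ to minimize the bound (13) below.
> 2. Sample $x\sim\mathcal N(\bar x,t^2\Sigma)$.
> 3. Obtain $\hat x$ from $v(x)$ by zeroing the entries of magnitude at most $1$. Return the better of $\hat x$ and $0$.

### 4.2. Performance Analysis

For a gadget, put $\Delta=\mathbb E_j\mathbb E\,\varphi_1(b_j,\xi_j)$. Let $\rho^G_\kappa$ be the smallest $\rho\ge1$ such that $\Gamma_1\le\rho\Delta$ for all gadgets.

**Theorem 5.** *Fix a rational $\kappa>1$. For every $\varepsilon>0$, Algorithm 2 can be run in polynomial time with expected approximation ratio at most $\rho^G_\kappa+\varepsilon$. Every ratio below $\rho_\kappa^G$ is NP-hard. Moreover, $\sqrt{\kappa/8}\le\rho^G_\kappa<\rho_\kappa$.*

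*Proof of Theorem 5.* **Hardness.** Use the reduction with $\mathcal K=\mathcal H$ and any gadget. In a YES instance, thresholding the diagonal of $B+S_a$ at $1$ gives $F\le\kappa n\Delta$. In a NO instance, $F\ge\kappa n(\Gamma_1-\eta)$ everywhere by Lemma 3. This proves hardness. Dividing the gadget of Theorem 4(c) by $\sqrt2$ gives $\rho_\kappa^G\ge\sqrt{\kappa/8}$.

**Approximation ratio.** The function $r(x)=f(x)-\kappa\|x-v(x)\|^2$ is a nonnegative quadratic. Its matrix satisfies
$$H-H^2/\kappa\ \succeq\ \tfrac{\kappa}{\kappa-1}(I-H/\kappa)^2,$$
because $I\preceq H\preceq\kappa I$. Let $b_i$ and $\sigma_i^2$ be the mean and variance of $v_i(x)$ under $\mathcal N(\bar x,\Sigma)$. Then, for some $\sigma_0\ge0$,
$$Q:=\langle H-H^2/\kappa,\Sigma\rangle=\frac{\kappa}{\kappa-1}\sum_{i=0}^n\sigma_i^2 .$$
By (5), $F(\hat x)\le r(x)+\kappa\sum_i\min\{v_i(x)^2,1\}$. Setting $b_0=0$ and taking expectations gives
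$$\mathbb EF(\hat x)\le r(\bar x)+\kappa\sum_{i=0}^n\mathbb E\,\varphi_1(b_i,t\sigma_ig). \tag{13}$$

We next bound the value $S$ of (12) from below. By a limiting argument, we may assume that every $z_i>0$. The constraint in (12) allows us to choose a random variable $\tilde x_i$ with mean $\bar x_i$, variance $\Sigma_{ii}$ and $\mathbb P(\tilde x_i\ne0)\le z_i$. Indeed, let it be $0$ with probability $1-z_i$, and otherwise take two suitable values symmetric about $\bar x_i/z_i$.

Choose $\xi_i$ as a linear combination of $\tilde x_i-\bar x_i$ and an independent random sign, so that $(\tilde x_i,b_i+\xi_i)$ has the same first and second moments as $(x_i,v_i(x))$ under $\mathcal N(\bar x,\Sigma)$. Pointwise,
$$\min\{(b_i+\xi_i)^2,1\}\le\mathbf 1\{\tilde x_i\ne0\}+(\tilde x_i-b_i-\xi_i)^2 .$$
Let $\xi_0$ be centered, with variance $\sigma_0^2$ and $\mathbb P(\xi_0\ne0)\le\eta$. Summing over $i$ and using $f(x)=r(x)+\kappa\|x-v(x)\|^2$, we get
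$$r(\bar x)+\kappa\sum_{i=0}^n\mathbb E\,\varphi_1(b_i,\xi_i)\le S+\kappa\eta. \tag{14}$$

The inequality $\Gamma_1\le\rho_\kappa^G\Delta$ holds for the list $(b_i,\xi_i)_{i=0}^n$. It is trivial if all variances vanish. Otherwise, only a bounded range of $t$ matters, and it follows by rational approximation. Comparing (13) with (14) and letting $\eta\to0$ shows that the minimum of (13) is at most $\rho_\kappa^GS$.

Values of $t$ with $t^2Q>\kappa n$ are worse than $t=0$. On the remaining range, (13) is Lipschitz in $t\sqrt Q$ with a polynomial constant. A grid search therefore minimizes it within $\varepsilon\kappa$. This error is relative, because either $0$ is optimal or the optimal value is at least $\kappa$.

**Strict improvement.** Write $\rho=\rho_\kappa$. For a single pair $(b,\xi)$ of variance $\sigma^2$, let $\Delta=\mathbb E\varphi_1(b,\xi)$, $G(t)=\mathbb E\varphi_1(b,t\sigma g)$ and $\mu=\min\{b^2,1\}$. It suffices to find $t>0$, depending only on $\kappa$, such that every pair satisfies
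$$G(t)\le(\rho-\kappa t^2)\Delta. \tag{15}$$
Jensen's inequality and $\sigma^2\le(\kappa-1)\Delta$ give $G(t)\le\mu+\kappa t^2\Delta$. So (15) holds unless $\mu>(\rho-2\kappa t^2)\Delta$, which we now assume. Implicit constants below depend only on $\kappa$.

Let $y=\mathbb P(|b+\xi|\ge1)$. Apply Jensen's inequality on this event and its complement, and minimize over the two conditional means of $\xi$ subject to $\mathbb E\xi=0$. This gives
$$\Delta\ge y+b^2q(y)\ge\mu\,(y+q(y))+|1-b^2|\min\{y,q(y)\}.$$
Our assumption thus forces $y+q(y)\le1/\rho+O(t^2)$. Since $y+q(y)=1$ at both ends of $[0,1]$, both $y$ and $q(y)$ are bounded away from $0$ for small $t$. With (7), it follows that $b^2=1+O(t^2)$ and $\Delta=1/\rho+O(t^2)$.

Also, $\sigma$ is bounded above, and it is bounded away from $0$ because $\Delta\ge\mu-2\sigma$. Using $\min\{(1+s)^2,1\}\le1+2\min\{s,0\}+s^2$, we obtain
$$G(t)\le1-t\sigma\,\mathbb E|g|+O(t^2).$$
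The right-hand side of (15) is $1+O(t^2)$, so (15) holds for all sufficiently small $t$. □

## 5. Conclusion

For convex objectives with condition number $\kappa$, a semidefinite relaxation followed by one gradient step and one truncation gives the best polynomial-time trade-off between rank and error, unless $\mathrm P=\mathrm{NP}$. For least squares, it is optimal at both ends of the trade-off, and optimal within a factor of two in rank in between. For penalized sparse least squares, Gaussian sampling improves on it and attains the exact threshold.

We have not determined the interior of the trade-off for constrained least squares, the exact ratio for rank-penalized least squares, or a closed form for $\rho_\kappa^G$. Our guarantees also do not cover additional linear constraints on $X$.
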